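# Model-Free Row and Column Selection under a Matrix Gaussian Copula: Arbitrary Links and Sharp Signal Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recovery of the active rows of a $p\times q$ predictor matrix in a regression with an unknown link and independent additive error. Li and Dong (2020) proved that their maximum ratio criterion (MRC) is consistent when the predictor is matrix normal, the dimensions are fixed, and each active row has a nonzero average gradient. We propose a truncated MRC built from ranks and Hermite polynomials. For the predictor, it needs a well-conditioned matrix Gaussian copula, whose margins and correlations are unknown. In fixed dimensions it is consistent for every link and every error distribution, provided the response is not constant. In growing dimensions it is consistent under a moment condition and an explicit signal condition, with no sparsity assumption. Suppose further that the dimensions grow polynomially, are not too unbalanced, and the weak rows carry a polynomially small total signal. Then the procedure attains the minimax threshold for exact recovery over classes that allow nonsparse models, with the exact constant at every fixed interaction order. Columns are handled by transposition.

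**Keywords:** Gaussian copula; Hermite expansion; Matrix-valued predictors; Maximum ratio criterion; Minimax threshold

## 1 Introduction

Many studies record a matrix for each subject. In electroencephalography, for instance, rows are channels and columns are time points, and one wants to know which of them affect a scalar response. The link between the matrix and the response is rarely known. The entries may be far from normal, and the number of rows or columns may exceed the sample size.

Dimension folding (Li et al., 2010) reduces such a predictor to linear combinations of its rows and columns. To select individual rows, Li and Dong (2020) adapted the trace differences of Yu et al. (2016) and cut the ordered statistics at their largest consecutive ratio. Their Theorem 2 shows that this MRC is consistent under three restrictions. The predictor $X$ is matrix normal, $p$ and $q$ are fixed, and each active row of $E\{\partial E(Y\mid X)/\partial X\}$ is nonzero. The last condition excludes links as simple as $X_{1,1}^2$. Growing dimensions and a theory for marginal transformations were left as open problems.

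Other work relaxes these restrictions in particular settings. For vector predictors, Yu et al. (2016) use second inverse moments to capture some symmetric links. Cai and Zhang (2018) allow unknown margins in a sparse regression that is linear after transformation. Hou et al. (2026) recover row and column supports in growing dimensions under a matrix factor model with a linear predictive regression. For general links, Azadkia and Chatterjee (2021) guarantee a sufficient set of predictors, which need not be minimal. Comminges and Dalalyan (2012) obtain exact recovery of sparse smooth functions from quadratic functionals of basis coefficients. Sharp constants and group selection boundaries are available in Gaussian sequence and white noise models (Ingster and Stepanova, 2014; Butucea et al., 2018, 2023), where there is no design to estimate.

In this article, we address the three restrictions together. We split the contribution of row $j$ into components $\delta_j^{ab}$ of degree $a$ in that row and degree $b$ in the other rows. The quantity of Li and Dong is the component $(a,b)=(1,0)$. Theorem 1 gives selection consistency under a matrix Gaussian copula whenever each active row has one sufficiently large component. In fixed dimensions, this holds automatically. Theorem 2 shows that the signal requirement is sharp in a polynomial growth regime. If at most $p^\vartheta$ active rows are weak, the threshold for their components is
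$$
2(1+\sqrt\vartheta)\,\frac{\sqrt{D_{ab}\log p}}{n},\qquad D_{ab}=\binom{q+a-1}{a}\binom{(p-1)q+b-1}{b}.
$$
The factor $1+\sqrt\vartheta$ is familiar from sequence models. Our contribution is to attain it at every fixed order with unknown margins and correlations, even when $D_{ab}$ exceeds $n$, and to prove the matching lower bound for random designs.

Section 2 gives the model. Section 3 develops the procedure and states the results. Section 4 discusses their limits. All proofs are in the Appendix.

## 2 The General Framework

Let $X\in\mathbb R^{p\times q}$ with $p\ge2$, and suppose that
$$
Y=g(X)+\varepsilon, \tag{1}
$$
where $g$ is measurable and $\varepsilon$ is independent of $X$. Write $X_{j,\cdot}$ for row $j$ and $X_{-j,\cdot}$ for the remaining rows. Row $j$ is *inactive* if $g(X)$ is almost surely a function of $X_{-j,\cdot}$. The other rows form the active set $\mathcal A$, which may be empty or full. We observe $n$ independent copies $(X^{(i)},Y^{(i)})$. The dimensions and the distribution may depend on $n$.

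We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_t$ for the $L^t$ norm. The analyst chooses a strictly increasing function $h$. The following conditions involve a fixed constant $\kappa\ge1$ that need not be known.

**(C1)** For some unknown strictly increasing functions $\omega_{k,l}$, the matrix $W=\{\omega_{k,l}(X_{k,l})\}$ has distribution $N_{p,q}(0,U,V)$. Here $U$ and $V$ are unknown correlation matrices with eigenvalues in $[1/\kappa,\kappa]$.

**(C2)** The variable $h(Y)$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and $Y^\circ=\{h(Y)-\mu\}/\sigma$ satisfies $\|Y^\circ\|_t\le t^\kappa$ for all $t\ge2$.

Condition (C1) is the matrix nonparanormal model (Ning and Liu, 2013). Affine $\omega_{k,l}$ give the matrix normal model. With $h=\arctan$, any fixed nondegenerate distribution of $Y$ satisfies (C2) for some $\kappa$.

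## 3 Procedures to Recover the Active Rows

Section 3.1 defines the components of a row's contribution, and Section 3.2 estimates them. Section 3.3 presents the selection rule, Section 3.4 its optimality, and Section 3.5 the version for columns.

### 3.1 Population Level Development

Put $d=(p-1)q$ and $U_{j,j|-j}=U_{j,j}-U_{j,-j}U_{-j,-j}^{-1}U_{-j,j}$. Define
$$
R_j=U_{j,j|-j}^{-1/2}\big(W_{j,\cdot}-U_{j,-j}U_{-j,-j}^{-1}W_{-j,\cdot}\big)V^{-1/2},\qquad
Z_j=U_{-j,-j}^{-1/2}W_{-j,\cdot}V^{-1/2}. \tag{2}
$$
Regarded as vectors in $\mathbb R^q$ and $\mathbb R^d$, these are independent and standard normal.

Let $H_k(x)$ be the vector of all orthonormal Hermite polynomials of total degree $k$ in the coordinates of $x$. A *type* is a pair of integers $(a,b)$ with $a\ge1$ and $b\ge0$. Its component is
$$
\delta_j^{ab}=\big|E\{Y^\circ H_a(R_j)\otimes H_b(Z_j)\}\big|^2 .
$$
The vector in this definition has $D_{ab}$ coordinates.

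**Proposition 1.** *Under (1), (C1) and (C2),*
$$
\sum_{a\ge1,\,b\ge0}\delta_j^{ab}=E\big[\operatorname{Var}\{E(Y^\circ\mid X)\mid X_{-j,\cdot}\}\big],
$$
*and this number is positive if and only if $j\in\mathcal A$.*

When $X$ is centered matrix normal and $h$ is the identity, $\sigma^2\delta_j^{10}$ equals the expression for $\delta_j^{\rm row}$ in Proposition 1 of Li and Dong (2020). For independent standard normal entries, the link $X_{1,1}^2$ has type $(2,0)$ and $X_{1,1}X_{2,1}$ has type $(1,1)$. Neither is visible to $\delta_j^{\rm row}$.

### 3.2 Sample Statistics for an Individual Row

Use the first $m=2\lfloor n/(2\log n)\rfloor$ observations as a pilot sample, and put $N=n-m$. Let $\hat\mu$ and $\hat\sigma^2$ be the pilot mean and variance of $h(Y)$. With $\Phi$ the standard normal distribution function, define the normal scores
$$
\hat W_{k,l}=\Phi^{-1}\bigg(\frac{1+\#\{i\le m:X^{(i)}_{k,l}<X_{k,l}\}}{m+2}\bigg).
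$$
Let $S^{(i)}=\operatorname{sign}(X^{(2i)}-X^{(2i-1)})$ and
$$
\hat U=\sin\Big(\frac{\pi}{mq}\sum_{i\le m/2}S^{(i)}S^{(i)\mathrm T}\Big),\qquad
\hat V=\sin\Big(\frac{\pi}{mp}\sum_{i\le m/2}S^{(i)\mathrm T}S^{(i)}\Big),
$$
where sign and sine act entrywise. Normal scores and sine-transformed sign correlations are standard for Gaussian copulas (Liu et al., 2009, 2012).

Substituting $\hat W,\hat U,\hat V$ in (2) gives $\hat R_j^{(i)}$ and $\hat Z_j^{(i)}$ for $i>m$. Our statistic is
$$
T_j^{ab}=\frac{1}{N\sqrt{2D_{ab}}}\sum_{\substack{i,i'>m\\ i\ne i'}}\langle\hat\xi_i,\hat\xi_{i'}\rangle,\qquad
\hat\xi_i=\frac{h(Y^{(i)})-\hat\mu}{\hat\sigma}\,H_a(\hat R_j^{(i)})\otimes H_b(\hat Z_j^{(i)}).
$$
We set it to zero if $\hat\sigma=0$ or if $\hat U$ or $\hat V$ is not positive definite. Omitting the diagonal terms is a standard way to estimate a squared norm from fewer observations than coordinates; see Kong and Valiant (2018).

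The vectors $\hat\xi_i$ need not be formed. By Mehler's formula, for $x,x'\in\mathbb R^M$, the product $\langle H_k(x),H_k(x')\rangle$ is the coefficient of $t^k$ in
$$
(1-t^2)^{-M/2}\exp\bigg\{\frac{2t\langle x,x'\rangle-t^2(|x|^2+|x'|^2)}{2(1-t^2)}\bigg\}.
$$
The procedure below therefore takes a number of arithmetic operations polynomial in $n$, $p$ and $q$.

### 3.3 Truncated Maximum Ratio Criterion

Let
$$
r=\min(p,q),\qquad \rho=\max(p,q)/r,\qquad K=\lceil\log\log n\rceil,\qquad \Lambda=\exp(\sqrt{\log n}).
$$
Call a type *admissible* if $a+b\le K$ and $\Lambda\rho^2\sqrt{D_{ab}}\le n$. Define
$$
T_j=\max T_j^{ab},\qquad z_j=\max\frac{n\delta_j^{ab}}{\sqrt{2D_{ab}}},\qquad
\lambda=\sqrt{2\log p}+K+\frac{\Lambda\rho}{\sqrt r}.
$$
Both maxima run over the admissible types, and an empty maximum is zero.

Truncate each $T_j$ to $[\lambda,\lambda+1]$, and order the results as $\tilde T_{(1)}\ge\dots\ge\tilde T_{(p)}$. Put $\tilde T_{(0)}=\lambda+1$ and $\tilde T_{(p+1)}=\lambda$. The estimate $\hat{\mathcal A}$ consists of the $\hat c$ top-ranked rows, where
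$$
\hat c=\operatorname*{argmax}_{0\le j\le p}\ \tilde T_{(j)}/\tilde T_{(j+1)}
$$
and ties are broken arbitrarily. The lower truncation acts like the ridge in the ratio estimator of Xia et al. (2015). The upper one prevents the largest ratio from falling between two active rows of very different strengths.

**Theorem 1.** *Assume (1), (C1) and (C2), and fix $\eta>0$. Let $z_{(1)}\le\dots\le z_{(|\mathcal A|)}$ be the ordered values of $z_j$ over $j\in\mathcal A$. Suppose that*
$$
z_{(i)}\ge(1+\eta)\big(\lambda+\sqrt{2\log i}\big),\qquad i=1,\dots,|\mathcal A|. \tag{3}
$$
*Then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$ as $n\to\infty$, uniformly over all dimensions and distributions satisfying these conditions.*

Different rows may satisfy (3) through different types, and these types need not be known. No sparsity is required of $\mathcal A$, $U^{-1}$ or $V^{-1}$. The proof shows that the threshold rule $\{j:T_j>\lambda\}$ has the same guarantee.

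**Corollary 1.** *Assume (1) and (C1). Then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$ in each of the following cases.*

1. *The dimensions and the distribution are fixed, $Y$ is not almost surely constant, and $h=\arctan$.*
2. *Condition (C2) holds and $\rho$ is bounded. For fixed $k$ and $c,\gamma>0$, each active row has a type with $a+b\le k$, $\delta_j^{ab}\ge c$ and $p^{a/2+b}\le n^{1-\gamma}$.*

Part 1 gives the conclusion of Theorem 2 of Li and Dong (2020) for the new procedure. It needs no normal margins, no average gradient condition, no moments of $Y$, and no assumption that some row is inactive. In part 2, signals of type $(1,0)$ allow both dimensions to be almost $n^2$.

### 3.4 Sharpness of the Signal Condition

Take $h$ to be the identity, and fix a type $(a,b)$ and $\vartheta\in[0,1]$. Call an active row *weak* if $\delta_j^{10}<5\sqrt{q\log p}/n$. Let $\mathcal M(c)$ be the class of models satisfying (1), (C1) and (C2) that have at most $p^\vartheta$ weak rows, each with
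$$
\delta_j^{ab}\ge c\sqrt{D_{ab}\log p}\,/\,n .
$$

**Theorem 2.** *Suppose that, for some fixed $\gamma>0$,*
$$
r\ge n^\gamma\rho^2\qquad\text{and}\qquad \rho^2p^\vartheta\sqrt{D_{ab}}\le n^{1-\gamma}. \tag{4}
$$

1. *If $c>2(1+\sqrt\vartheta)$, then $\sup_{\mathcal M(c)}\Pr(\hat{\mathcal A}\ne\mathcal A)\to0$.*
2. *If $0<c<2(1+\sqrt\vartheta)$ and $\kappa$ exceeds a constant depending on $a,b,\gamma$, then*
$$
\inf_{\tilde{\mathcal A}}\sup_{\mathcal M(c)}\Pr(\tilde{\mathcal A}\ne\mathcal A)\to1,
$$
*where the infimum is over all estimators. This remains true when the entries of $X$ are known to be independent standard normal and $\varepsilon$ is known to be normal.*

Under (4), therefore, ignorance of the margins, $U$, $V$, the type and $\vartheta$ has no first-order cost. The second inequality in (4) makes the total signal of $p^\vartheta$ rows at the threshold polynomially small. When $b\ge1$, the least favorable models have many other active rows, with which the weak rows interact. Yan and Zhang (2023) found a related hierarchy between moment order and dimension for kernel two-sample tests.

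### 3.5 Active Columns

For $q\ge2$, the matrix $X^{\mathrm T}$ satisfies (C1) with $U$ and $V$ exchanged. All the results above apply to the active columns after exchanging $p$ and $q$.

## 4 Concluding Remarks

Under a matrix Gaussian copula, one procedure is consistent for every link in fixed dimensions and has the minimax threshold in regime (4). The guarantees concern the truncated criterion, and we make no new claim about the original MRC. The sequences $m$, $K$ and $\Lambda$ were chosen for the proofs, and their finite-sample calibration has not been studied. Theorem 1 covers very unbalanced matrices, but we do not claim optimality there. Finally, smaller interaction signals may be recoverable when the whole active set is known to be sparse.

## Appendix: Proofs

### A.1 Proof of Proposition 1 and Conventions

The pair $(R_j,Z_j)$ generates the same $\sigma$-field as $X$, and $Z_j$ generates the same one as $X_{-j,\cdot}$. The identity is thus Parseval's formula in the Hermite basis. Also $E\{h(Y)\mid X\}=\bar h\{g(X)\}$, where $\bar h(t)=Eh(t+\varepsilon)$ is strictly increasing on the set where the expectation is finite. Hence $E(Y^\circ\mid X)$ is a function of $X_{-j,\cdot}$ exactly when $g(X)$ is. ∎

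In Sections A.2–A.4, $n$ is large and $C$ depends only on $\kappa$. Put
$$
L=\log n,\qquad y=L^2,\qquad \zeta^2=\rho/n,\qquad w=\Lambda\rho/\sqrt r .
$$
If no type is admissible, then $\hat{\mathcal A}=\emptyset$ and (3) forces $\mathcal A=\emptyset$. We may therefore assume that $(1,0)$ is admissible, which gives $p,q\le n^2$. For an admissible type, with $D=D_{ab}$,
$$
\zeta^2\sqrt D\le\Lambda^{-1},\qquad D\zeta^4\le\frac{\sqrt D}{n\Lambda}. \tag{5}
$$

Write $A\lesssim B$ if $A\le L^{K^C}B$. For a random variable, write $A\prec B$ if $\|A\|_t\le(tL)^{K^C}B$ for all $t\ge2$. We use the following facts.

- A quantity that is $\lesssim1$ is $o(\Lambda^c)$ for every fixed $c>0$.
- By Hölder's inequality, bounds under $\prec$ can be multiplied over at most $K^C$ factors.
- By Markov's inequality with $t=y$, $A\prec B$ implies $|A|\lesssim B$ outside an event of probability $e^{-y}$.
- Gaussian hypercontractivity gives $\|P\|_t\le(t-1)^{k/2}\|P\|_2$ for polynomials of degree $k$ (Janson, 1997). Thus $|P|\prec(E|P|^2)^{1/2}$ for scalar or vector polynomials of degree at most $2K$.
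- $D\le q^ad^b\lesssim D$. Moreover $D\ge q$, and $D\ge qd$ when $b\ge1$.

Splitting on the event in the third fact gives
$$
A\prec1,\quad B\prec n^C\quad\Longrightarrow\quad\|AB\|_2\lesssim\|B\|_2+n^{-1}. \tag{6}
$$
The Efron–Stein, Gaussian Poincaré, Gaussian concentration and Bernstein inequalities are used in their usual forms (Boucheron et al., 2013).

### A.2 The Pilot Estimates

The first lemma rests on splitting off independent Gaussian noise. This device is used for signs by Barber and Kolar (2018) and for bounded coordinatewise maps by Zou and Vershynin (2026).

**Lemma 1.** *Let $G$ be a centered Gaussian vector whose covariance has eigenvalues in $[\kappa^{-2},\kappa^2]$. Partition its coordinates into groups $G_1,\dots,G_M$.*

1. *There are vectors $G^{[l]}$, distributed as $G$ and differing from it only in group $l$, such that $\operatorname{Var}F(G)\le C\sum_lE\{F(G)-F(G^{[l]})\}^2$ for all square integrable $F$.*
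2. *If $|f_l|\le B$ and $F$ is convex and 1-Lipschitz, then $F\{f_1(G_1),\dots,f_M(G_M)\}$ minus its mean has sub-Gaussian norm at most $CB$.*

*Proof.* Write $G=G'+G''/(2\kappa)$ with independent Gaussian summands and $G''$ standard. For bounded $F$, let $\bar F(x)=EF\{x+G''/(2\kappa)\}$. Then $\nabla\bar F(x)=2\kappa E[G''F\{x+G''/(2\kappa)\}]$, so Bessel's inequality gives
$$
|\nabla\bar F(x)|^2\le4\kappa^2\operatorname{Var}F\{x+G''/(2\kappa)\}. \tag{7}
$$
The Poincaré inequality for $G'$ yields $\operatorname{Var}F(G)\le CE\operatorname{Var}\{F(G)\mid G'\}$. Part 1 follows from the Efron–Stein inequality given $G'$, with $G^{[l]}$ obtained by resampling group $l$ of $G''$. Truncation extends it to square integrable $F$.

For part 2, Talagrand's inequality states that a convex 1-Lipschitz function of independent variables bounded by $B$ is $CB$-sub-Gaussian about its mean. Apply it given $G'$. By (7), the conditional mean is a $CB$-Lipschitz function of $G'$, and Gaussian concentration completes the proof. ∎

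**Lemma 2.** *Let $e=\hat W-W$ for a new observation, and let $B=E(e\mid\text{pilot})$. With probability tending to one uniformly,*
$$
\frac{|\hat\mu-\mu|+|\hat\sigma-\sigma|}{\sigma}\lesssim n^{-1/2},\qquad
\|\hat U-U\|+\|\hat V-V\|\lesssim\zeta,
$$
$$
\max_{k,l}E(e_{k,l}^2\mid\text{pilot})\lesssim n^{-1},\qquad \|B\|\lesssim\sqrt q\,\zeta .
$$

*Proof.* The first bound follows from (C2) and the Marcinkiewicz–Zygmund inequality.

*Correlations.* The matrix $\hat\Gamma=2(mq)^{-1}\sum_iS^{(i)}S^{(i)\mathrm T}$ has mean $\Gamma=(2/\pi)\arcsin U$. Entrywise multiplication by a correlation matrix does not increase the operator norm. Hence the power series of arcsine gives $\|\Gamma\|\le\kappa$.

For a unit vector $x$, the function $F=(\sum_i|S^{(i)\mathrm T}x|^2)^{1/2}$ is convex and 1-Lipschitz in the signs. By Lemma 1, $|F-(EF^2)^{1/2}|\le C\sqrt{p+y}$ outside an event of probability $2e^{-3p-y}$. A $1/4$-net of at most $9^p$ points then gives $\|\hat\Gamma-\Gamma\|\lesssim\zeta$.

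We pass to $\hat U$ as in Wegkamp and Zhao (2016). With $\Delta=\hat\Gamma-\Gamma$,
$$
\hat U_{k,k'}-U_{k,k'}=\tfrac\pi2(1-U_{k,k'}^2)^{1/2}\Delta_{k,k'}+O(\Delta_{k,k'}^2).
$$
The power series of $(1-t^2)^{1/2}$ has absolute coefficient sum 2, so the first term has operator norm at most $\pi\|\Delta\|$. The remainder is symmetric with absolute row sums at most $C\|\Delta\|^2$. The argument for $\hat V$ is the same.

*Scores.* Write $\hat W_{k,l}=f(W_{k,l})$, where $f=\Phi^{-1}\circ\hat F$ and $\hat F(x)=(1+\#\{i\le m:W^{(i)}_{k,l}<x\})/(m+2)$. Note that $|f|\le C\sqrt L$. Let $\bar\Phi=\min(\Phi,1-\Phi)$. Apply Bernstein's inequality at the points where $m\Phi(x)$ is an integer, and use monotonicity between them. With probability tending to one, for all entries and all $x$,
$$
|\hat F(x)-\Phi(x)|\le C\big[\{y\bar\Phi(x)/m\}^{1/2}+y/m\big].
$$
Where $\bar\Phi(x)\ge C'y/m$ with $C'$ large, this is at most $\bar\Phi(x)/2$. Since $(\Phi^{-1})'(t)\le C/\min(t,1-t)$, we have there $|f(x)-x|^2\le Cy/\{m\bar\Phi(x)\}$. The Gaussian integral of this bound over that region is $\lesssim1/n$. The remaining region has probability $\lesssim1/n$, and (6) gives the same bound for it.

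*Means.* On this event, $|B_{k,l}|\le B_0$ for a deterministic $B_0\lesssim n^{-1/2}$. Each $B_{k,l}$ is an odd function of the group $(W^{(i)}_{k,l})_{i\le m}$, because negating that group replaces $f(x)$ by $-f(-x)$ almost everywhere. Its truncation to $[-B_0,B_0]$ thus has mean zero. Apply Lemma 1 to the bilinear forms of the truncated matrix over two $1/4$-nets. This gives $\|B\|\le CB_0\sqrt{p+q+y}\lesssim\sqrt q\,\zeta$. ∎

### A.3 Mean and Covariance of the Features

Fix a pilot sample satisfying Lemma 2. Expectations are now conditional on it. Fix a row $j$, drop its subscript from $R_j$ and $Z_j$, and put $u_R=\hat R-R$ and $u_Z=\hat Z-Z$.

**Lemma 3.** *For $(u,M)=(u_R,q)$ or $(u_Z,d)$,*
$$
\|\operatorname{Cov}u\|\lesssim\zeta^2,\qquad E|u|^2\lesssim M\zeta^2,\qquad |u|\prec1+\sqrt M\zeta .
$$

*Proof.* Matrix inversion and square roots are Lipschitz in operator norm when the spectra lie in a fixed compact subset of $(0,\infty)$. Hence, after vectorization,
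$$
u=A_1e+A_2W,\qquad\|A_1\|\le C,\qquad\|A_2\|\lesssim\zeta. \tag{8}
$$
Lemma 1, applied to linear functions of $e$, gives $\|\operatorname{Cov}e\|\lesssim1/n$. This proves the first bound. The second follows from it and from $|Eu_R|\le C\|B\|$ and $|Eu_Z|\le C\|B\|_F$.

For the third, let $W^\flat$ be $W$ with its entries truncated to $[-L,L]$. The norm $|W-W^\flat|$ is Lipschitz in $W$ and has second moment at most 1, so it is $\prec1$. The entries of $\hat W-W^\flat$ are bounded by $CL$. By Lemma 1, $|A_1(\hat W-W^\flat)|$ is $CL$-sub-Gaussian about its mean, which is $\lesssim1+\sqrt M\zeta$. Finally, $|A_2W|\prec\sqrt M\zeta$. ∎

Fix an admissible type. Write $\tilde Y=\{h(Y)-\hat\mu\}/\sigma=Y^\circ+c_0$, where $|c_0|\lesssim n^{-1/2}$, and put
$$
\xi=\tilde Y\,H_a(\hat R)\otimes H_b(\hat Z),\qquad \xi_0=\tilde Y\,H_a(R)\otimes H_b(Z).
$$
Since $a\ge1$, we have $|E\xi_0|^2=\delta_j^{ab}$.

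**Lemma 4.** $\ |E\xi-E\xi_0|^2\lesssim\mathfrak b$, *where* $\mathfrak b=\sqrt D\,(1+w+z_j)/(n\Lambda)$.

*Proof.* By (5) and the definition of $w$, both $\zeta^2\sqrt{D/r}$ and $D\zeta^4$ are at most $\mathfrak b$. In particular $\zeta^2\le\mathfrak b$. Let $P(R,Z)=\langle v,H_a(R)\otimes H_b(Z)\rangle$ with $|v|=1$. It suffices to bound the squared change in $E(\tilde YP)$, uniformly in $v$, when we replace first $Z$ and then $R$. The vectors $\hat Z$ and $u_Z$ are functions of $W_{-j,\cdot}$, so they are independent of $R$.

*Step 1: replacing $Z$.* There is nothing to prove for $b=0$. For $b\ge1$, Taylor's formula gives
$$
|P(R,\hat Z)-P(R,Z)|\le\sum_{k=1}^b|u_Z|^k\,|\nabla_Z^kP(R,Z)|,
$$
where $E|\nabla_Z^kP|^2\le b^k$. If $b\ge2$, then $d\lesssim\sqrt D$, and Lemma 3 and (5) give $|u_Z|\prec1$. Thus (6) shows, for every $b\ge1$, that
$$
\|P(R,\hat Z)-P(R,Z)\|_2\lesssim\sqrt d\,\zeta. \tag{9}
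$$
This suffices for $b\ge2$, since then $d\lesssim\sqrt{D/r}$.

For $b=1$, write $P=\langle MH_a(R),Z\rangle$ with $\|M\|_F=1$. By independence, the centered part of $u_Z$ contributes $\lesssim\zeta^2$ to the squared change. The mean of $u_Z$ contributes $\lesssim\delta_j^{a0}d\zeta^2$. The type $(a,0)$ is admissible and $D=dD_{a0}$, so
$$
\delta_j^{a0}d\zeta^2\lesssim z_j(\sqrt D/n)\sqrt d\,\zeta^2\le\mathfrak b .
$$

*Step 2: replacing $R$ when $b\ge1$ or $a\ge3$.* Here $q\lesssim\sqrt{D/r}$, so $|u_R|\prec1$. By (6), $\|\tilde Y|u_R|^k\|_2\lesssim\sqrt q\,\zeta$ for $1\le k\le a$. Independence and (9) give
$$
E|\nabla_R^kP(R,\hat Z)|^2\le a^kEP(R,\hat Z)^2\lesssim1+d\zeta^2I(b\ge1).
$$
By Taylor's formula and the Cauchy–Schwarz inequality, the squared change is
$$
\lesssim q\zeta^2+qd\zeta^4I(b\ge1)\lesssim\zeta^2\sqrt{D/r}+D\zeta^4 .
$$

*Step 3: type $(1,0)$.* Separating the mean of $u_R$ gives $|E\tilde Y\langle v,u_R\rangle|^2\lesssim\zeta^2+c_0^2q\zeta^2\lesssim\zeta^2+D\zeta^4$.

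*Step 4: type $(2,0)$.* Now $P(R)=R^{\mathrm T}MR-\operatorname{tr}M$, with $M$ symmetric and $\|M\|_F\le1$. With $Q=R^{\mathrm T}M(u_R-Eu_R)$,
$$
P(\hat R)-P(R)=2Q+2R^{\mathrm T}MEu_R+u_R^{\mathrm T}Mu_R .
$$
The last term contributes $\lesssim q^2\zeta^4\lesssim D\zeta^4$ to the squared change. The middle term contributes
$$
\lesssim\delta_j^{10}q\zeta^2\lesssim z_j(\sqrt D/n)\sqrt q\,\zeta^2\le\mathfrak b .
$$
Also $|E\tilde YQ|\le(\operatorname{Var}Q)^{1/2}+|c_0EQ|$, and $|c_0EQ|^2\lesssim q\zeta^4$. It remains to show that $\operatorname{Var}Q\lesssim\zeta^2$.

Let $\tilde e=e-Ee$. By (8), $Q=W^{\mathrm T}M_1\tilde e+W^{\mathrm T}M_2W$ in vectorized form, with $\|M_1\|_F\le C$ and $\|M_2\|_F\lesssim\zeta$. The second term has variance $\lesssim\zeta^2$. Resampling coordinate $l$ as in Lemma 1 changes the first term by
$$
(W_l-W_l^{[l]})(M_1\tilde e)_l+(\tilde e_l-\tilde e_l^{[l]})(M_1^{\mathrm T}W^{[l]})_l .
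$$
By (6) and $\|\operatorname{Cov}e\|\lesssim\zeta^2$, its $L^2$ norm is $\lesssim\zeta$ times the sum of the norms of row $l$ and column $l$ of $M_1$. Summing the squares over $l$ finishes the proof. ∎

**Lemma 5.** *We have $|\xi|\prec\sqrt D$. For some $\epsilon\lesssim q^{-1/2}+\Lambda^{-1/2}$,*
$$
\|E\xi\xi^{\mathrm T}\|\le\epsilon\sqrt D,\qquad\|E\xi\xi^{\mathrm T}\|_F\le(1+\epsilon)\sqrt D .
$$

*Proof.* Index the scalar Hermite polynomials by multi-indices $\alpha$. The derivative of $H_\alpha$ in coordinate $l$ is $\sqrt{\alpha_l}$ times the polynomial whose $l$th index is lowered by one. By the Cauchy–Schwarz inequality, $(u\cdot\nabla)H_k=JH_{k-1}$ for a matrix $J$ with $\|J\|\le\sqrt k|u|$. Hence
$$
|H_k(x+u)-H_k(x)|\le\sum_{i=1}^k(\sqrt k|u|)^i\,|H_{k-i}(x)| .
$$
For a block of dimension $M$, we have $|H_k(x)|\prec M^{k/2}$. By Lemma 3, $|u|/\sqrt M$ is $\prec1$ and has $L^2$ norm $\lesssim\zeta$. Consequently $|\xi|\prec\sqrt D$, and by (6) the difference $\Delta=\xi-\xi_0$ satisfies $E|\Delta|^2\lesssim D\zeta^2$.

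Hypercontractivity and (C2) give $\|E\xi_0\xi_0^{\mathrm T}\|\lesssim1$. Thus $\|E\xi\xi^{\mathrm T}\|\lesssim1+D\zeta^2$, which is the first bound by (5). With primes denoting an independent copy,
$$
\|E\xi\xi^{\mathrm T}\|_F=\|\langle\xi,\xi'\rangle\|_2\le\|E\xi_0\xi_0^{\mathrm T}\|_F+2\|\langle\xi_0,\Delta'\rangle\|_2+E|\Delta|^2 .
$$
The last two terms are $\lesssim\sqrt D\zeta+D\zeta^2\lesssim\sqrt{D/\Lambda}$.

For the first term, expand $E(\tilde Y^2\mid W)=1+c_0^2+\sum_{\beta\ne0}\psi_\beta H_\beta(R,Z)$, where $\sum\psi_\beta^2\le C$. Entry $(\alpha,\alpha')$ of $E\xi_0\xi_0^{\mathrm T}-(1+c_0^2)I$ is $\sum_\beta\psi_\beta E(H_\alpha H_{\alpha'}H_\beta)$. By the Hermite product formula, the triple expectation vanishes unless
$$
\alpha=\chi+\beta_1,\qquad\alpha'=\chi+\beta_2,\qquad\beta=\beta_1+\beta_2
$$
for some multi-indices $\chi,\beta_1,\beta_2$. In that case it is $\lesssim1$ by hypercontractivity.

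Each pair $(\alpha,\alpha')$ allows at most $2^K$ values of $\beta$. Each $\beta\ne0$ allows at most $4^K$ splittings. In each splitting $\beta_1\ne0$, because $\alpha$ and $\alpha'$ have equal degree, so there are at most $q^{a-1}d^b$ choices of $\chi$. The Cauchy–Schwarz inequality now gives $\|E\xi_0\xi_0^{\mathrm T}-(1+c_0^2)I\|_F^2\lesssim D/q$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Lemma 6.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. with mean $\nu$ and covariance $\Gamma$. Suppose that*
$$
|\xi_i-\nu|^2\le\epsilon N\sqrt D,\qquad\|\Gamma\|\le\epsilon\sqrt D,\qquad\|\Gamma\|_F\le(1+\epsilon)\sqrt D .
$$
*Put $T=(N\sqrt{2D})^{-1}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle$ and $z=(N-1)|\nu|^2/\sqrt{2D}$. For $0\le x\le y$ and either sign,*
$$
\Pr\big\{\pm(T-z)>x+Cy^3(\epsilon+\sqrt\epsilon)(1+\sqrt z)\big\}\le e^{-x^2/2}+4Ne^{-y}.
$$

*Proof.* Dividing the vectors by $D^{1/4}$ reduces the problem to $D=1$. Let $\bar\xi_i=\xi_i-\nu$, $S_i=\sum_{i'\le i}\bar\xi_{i'}$ and $d_i=\langle\bar\xi_i,S_{i-1}\rangle$. Then
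$$
T-z=\sqrt2\,\frac{N-1}{N}\langle\nu,S_N\rangle+\frac{\sqrt2}{N}\sum_{i}d_i .
$$
For fixed $v$, Bernstein's inequality gives $|\langle v,S_i\rangle|\le3y|v|\sqrt{\epsilon N}$ outside an event of probability $2e^{-y}$. Taking $v=\nu$ bounds the linear term by $Cy\sqrt{\epsilon z}$. Conditioning on $\bar\xi_i$ gives $|d_i|\le3y\epsilon N$ with the same exceptional probability for each $i$.

The conditional variance of the martingale difference $d_i$ is $|\Gamma^{1/2}S_{i-1}|^2$. We use Bousquet's (2002) inequality. Let $F$ be the norm of a sum of i.i.d. centered vectors of norm at most $b_0$, and let $v_0$ bound the operator norm of the covariance of the sum. Then
$$
\Pr\big[F>EF+\{2y(v_0+2b_0EF)\}^{1/2}+b_0y/3\big]\le e^{-y}.
$$
For $F=|\Gamma^{1/2}S_i|$, take $b_0=\epsilon\sqrt N$ and $v_0=N\epsilon^2$, and note that $EF\le\sqrt i(1+\epsilon)$. Outside an event of probability $Ne^{-y}$, the sum of the conditional variances is thus at most
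$$
v_1=N^2\{2^{-1/2}+Cy(\epsilon+\sqrt\epsilon)\}^2 .
$$
Put $b_1=3y\epsilon N$, and apply Freedman's (1975) inequality to the supermartingale differences $\min(\pm d_i,b_1)$. It gives
$$
\Pr\Big\{\pm\sum d_i>x\sqrt{v_1}+b_1x^2/3,\ \ \sum|\Gamma^{1/2}S_{i-1}|^2\le v_1,\ \ \max|d_i|\le b_1\Big\}\le e^{-x^2/2}.
$$
Combining these bounds proves the lemma. ∎

**Proof of Theorem 1.** Condition on a pilot sample satisfying Lemma 2. By Lemma 5, there is a level $\lesssim\sqrt D$ that $|\xi|$ exceeds with probability at most $e^{-y}$. Replace $\xi$ by zero above that level. This changes its mean by $\lesssim\sqrt De^{-y/2}$, which is negligible in Lemma 4. Its covariance is dominated by $E\xi\xi^{\mathrm T}$. Since $D\le n\sqrt D/\Lambda$, Lemma 6 applies with $\epsilon\lesssim r^{-1/2}+\Lambda^{-1/2}$.

Let $\epsilon'=Cy^3(\epsilon+\sqrt\epsilon)$. If $r\ge\Lambda$, then $\epsilon'=o(1)$. If $r<\Lambda$, then $\epsilon'\lesssim1$ and $w\ge\sqrt\Lambda$. In both cases $\epsilon'+\epsilon'^2=o(1+w)$.

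Write $z_j^{ab}=n\delta_j^{ab}/\sqrt{2D_{ab}}$. By Lemma 4 and $N/n\to1$, the center $z$ in Lemma 6 equals $z_j^{ab}+o(1+w+z_j)$. Replacing $\sigma$ by $\hat\sigma$ multiplies the statistic by $1+o(1/y)$. Therefore, uniformly over rows, admissible types and $0\le x\le y$,
$$
\Pr\big\{\pm(T_j^{ab}-z_j^{ab})>x+o(1+w+z_j)\big\}\le e^{-x^2/2}+5Ne^{-y}. \tag{10}
$$
There are at most $pK^2$ pairs of a row and a type, and $pK^2Ne^{-y}\to0$.

For inactive rows, $z_j=0$ by Proposition 1. Take $x=\sqrt{2\log p}+K/2$ in (10). Since $pK^2e^{-x^2/2}\le K^2e^{-K^2/8}\to0$, all inactive rows have $T_j<\lambda$ with probability tending to one.

For active rows, we may assume $\eta\le1$. By (3), $z_j\ge\lambda\ge1+w$, so the remainder in (10) is $o(z_j)$. For the row with value $z_{(i)}$, use a type attaining the maximum and take $x_i=(1+\eta/2)\sqrt{2\log i}+\eta K/4$. Outside the exceptional event,
$$
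T_j\ge(1+\eta/2)\big(\lambda+\sqrt{2\log i}\big)-x_i\ge\lambda+\eta K/4\ge\lambda+1 .
$$
Moreover $\sum_ie^{-x_i^2/2}\le e^{-\eta^2K^2/32}\sum_ii^{-1-\eta}\to0$.

Hence, with probability tending to one, the truncated statistics equal $\lambda+1$ on $\mathcal A$ and $\lambda$ elsewhere. The only ratio exceeding one is then the ratio at index $|\mathcal A|$. ∎

**Proof of Corollary 1.** In part 1, (C2) holds for some $\kappa$. Each active row has a positive component by Proposition 1, and its type is eventually admissible. Thus $z_j$ is of order at least $n$. In part 2, the stated types are eventually admissible and $z_j$ is of order at least $n^\gamma$. In both cases, when $\mathcal A\ne\emptyset$, the right side of (3) is $n^{o(1)}$. ∎

### A.5 Proof of Theorem 2

Write $D=D_{ab}$. Constants may now depend on $a,b,\gamma$. Condition (4) makes $(a,b)$ and $(1,0)$ admissible. It also gives $n^\gamma\le p,q\le n^2$ and $\lambda=\{1+o(1)\}\sqrt{2\log p}$.

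Weak rows have $z_j\ge(c/2)\sqrt{2\log p}$, and there are at most $p^\vartheta$ of them. The other active rows have $z_j\ge(5/2)\sqrt{2\log p}$. Thus (3) holds for a small $\eta$ when $c>2(1+\sqrt\vartheta)$, which proves part 1.

For part 2 we may assume $\vartheta<1$, since decreasing $\vartheta$ shrinks the class. Choose $c_1\in(c/2,1+\sqrt\vartheta)$, with $c_1>1$ if $\vartheta>0$. Put $\tau=2c_1\sqrt{D\log p}/n$, so that $p^\vartheta\tau\le n^{-\gamma+o(1)}$. Let $X$ have independent standard normal entries.

*Step 1: features.* For $x\in\mathbb R^M$, let $v_k(x)$ list the $M_k=\binom Mk$ products of $k$ distinct coordinates, and put $\bar v_k=v_k/|v_k|$. For standard normal $x$ and $k\ge1$, sign and permutation symmetry give
$$
E\bar v_k=0,\qquad E\bar v_k\bar v_k^{\mathrm T}=I/M_k,\qquad E\bar v_kv_k^{\mathrm T}=(E|v_k|/M_k)I .
$$
The polynomial $|v_k|^2/M_k$ has mean 1 and variance $O(1/M)$. Hence $E|v_k|/\sqrt{M_k}\to1$. By hypercontractivity, $\Pr(|v_k|^2<M_k/4)\le C\exp(-M^{c'})$ for some $c'>0$.

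Let $J$ consist of the first $p_0=\lfloor p/\log p\rfloor$ rows. For $j\in J$, put
$$
\chi_j=\bar v_a(X_{j,\cdot})\otimes\bar v_b(X_{J^c,\cdot}),
$$
with $\bar v_0=1$. This is a unit vector of dimension $D_0=\{1+o(1)\}D$. Given the rows in $J^c$, the $\chi_j$ are independent and centered. Split according to whether both normalizing norms exceed half their root mean squares. Since $D_0\le q^C$, we obtain for all $t\ge2$
$$
\|\langle\theta,\chi_j\rangle\|_t\le|\theta|\big\{4t^{(a+b)/2}D_0^{-1/2}+Ce^{-q^{c'}/t}\big\}\le Ct^C|\theta|/\sqrt{D_0}. \tag{11}
$$

*Step 2: the prior.* If $\vartheta=0$, let $\mathcal S$ be a uniformly chosen singleton in $J$. Otherwise, include each $j\in J$ independently with probability $\pi_0=p^\vartheta/(2p_0)$, and condition on $|\mathcal S|\le p^\vartheta$. Draw independent $\theta_j\sim N(0,\tau I_{D_0})$, and set
$$
Y=\ell(X)+\sum_{j\in\mathcal S}\langle\theta_j,\chi_j\rangle+\varepsilon,\qquad\varepsilon\sim N(0,1-|\mathcal S|\tau).
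$$
Here $\ell=0$ if $b=0$. If $b\ge1$, let $\ell(X)=(6\sqrt{q\log p}/n)^{1/2}\sum_{k\notin J}X_{k,1}$. In that case $p^2q\le2\rho D$, so $\operatorname{Var}\ell(X)\to0$ by (4).

With prior probability tending to one, $|\theta_j|^2/D_0=\{1+o(1)\}\tau$ uniformly in $j$. On this event $\operatorname{Var}Y\to1$, and Step 1 gives $\delta_j^{ab}\ge\{1+o(1)\}\tau$ for $j\in\mathcal S$. Rows in $J^c$ are inactive if $b=0$, and are active but not weak if $b\ge1$. Burkholder's inequality and (11) give (C2) for large $\kappa$. The prior therefore puts mass $1-o(1)$ on $\mathcal M(c)$. Since $\mathcal A\cap J=\mathcal S$, it suffices to show that the Bayes probability of recovering $\mathcal S$ tends to zero.

Let $G_j$ be the Gram matrix of $\chi_j^{(1)},\dots,\chi_j^{(n)}$, and put $E_j=\tau(G_j-I)$. Given the design and $\mathcal S$, the vector of values $Y^{(i)}-\ell(X^{(i)})$ is $N(0,\Sigma_{\mathcal S})$, where $\Sigma_{\mathcal S}=I+\sum_{j\in\mathcal S}E_j$.

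*Step 3: the design.* Put $B_j=\Sigma_{\mathcal S}^{-1/2}E_j\Sigma_{\mathcal S}^{-1/2}$. We show that, with probability tending to one, uniformly over $j\in J$ and over distinct $j,k\in J\setminus\mathcal S$,
$$
\|E_j\|+\|\Sigma_{\mathcal S}-I\|\le n^{-\gamma/3},\qquad
\|E_j\|_F^2=\{4c_1^2+o(1)\}\log p,\qquad
\operatorname{tr}(B_jB_k)=o(1). \tag{12}
$$
The matrix Chernoff inequality (Tropp, 2012) applies to $n$ i.i.d. vectors of dimension at most $n^4$, squared norm at most $s$, and second moment $I/D_0$. It bounds the norm of their Gram matrix by $C(n/D_0+s\log n)$ outside an event of probability $n^{-10}$. Applying it to $\chi_j$ and to the stacked vector $(\chi_j)_{j\in\mathcal S}$ gives the first claim.

The average of $D_0\langle\chi_j^{(i)},\chi_j^{(i')}\rangle^2$ over $i\ne i'$ is a U-statistic with mean 1. By (11), each fixed moment of its kernel is bounded. Averaging over disjoint pairs and using the Marcinkiewicz–Zygmund inequality bounds its $L^t$ deviation by $C_tn^{-1/2}$. A union bound with large fixed $t$ gives the second claim.

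For the third, write $\operatorname{tr}(B_jB_k)=\operatorname{tr}(E_jM)$ with $M=\Sigma_{\mathcal S}^{-1}E_k\Sigma_{\mathcal S}^{-1}$, which does not involve row $j$. Given the other rows, this equals
$$
2\tau\sum_{i<i'}M'_{i,i'}\big\langle\bar v_a(X^{(i)}_{j,\cdot}),\bar v_a(X^{(i')}_{j,\cdot})\big\rangle,\qquad|M'_{i,i'}|\le|M_{i,i'}| .
$$
The unit vectors in this sum are independent and centered. Two applications of the Burkholder and Minkowski inequalities bound its conditional $L^t$ norm by $C_t\tau\|M\|_F$. With probability tending to one, all these traces are thus at most $n^{\gamma/2}\tau\|M\|_F$ in absolute value. This is $o(1)$ by the first two claims.

*Step 4: likelihood ratios for $\vartheta>0$.* Fix $\mathcal S$ and a design satisfying (12), with $|\mathcal S|+1\le p^\vartheta$. These conditions hold with probability tending to one. After whitening, the data have law $P_0=N(0,I)$.

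For $j\in J\setminus\mathcal S$ and $t\in(0,1]$, let $P_{j,t}=N(0,I+tB_j)$ and $L_{j,t}=dP_{j,t}/dP_0$. Then $L_{j,1}$ is the likelihood ratio of $\mathcal S\cup\{j\}$ to $\mathcal S$. Diagonalizing $B_j$ and using (12) shows that, under $P_{j,t}$,
$$
E\log L_{j,t'}=\{c_1^2(2tt'-t'^2)+o(1)\}\log p,\qquad\operatorname{Var}\log L_{j,t'}=O(\log p). \tag{13}
$$
Since $2c_1-c_1^2>1-\vartheta$, we can choose $u\in(0,1)$ and $\iota>0$ with $u^2<1-2\iota$ and $2uc_1-c_1^2>1-\vartheta+2\iota$. Put $t=u/c_1$ and
$$
F_j=\{L_{j,t}\le p^{1-\iota},\ L_{j,1}\ge p^{1-\vartheta+\iota}\}.
$$
By (13), $P_{j,t}(F_j)\to1$ uniformly.

Let $\Xi$ be the average of $L_{j,t}I(F_j)$ over $j\in J\setminus\mathcal S$. Then $E_0\Xi\to1$. For $j\ne k$, Gaussian integration gives
$$
E_0L_{j,t}L_{k,t}=\det(I-t^2B_jB_k)^{-1/2}=1+o(1),
$$
because $\operatorname{tr}(B_jB_k)\to0$ and $\|B_jB_k\|_F\le\|B_j\|\|B_k\|_F\to0$. Hence $E_0\Xi^2\le1+o(1)+p^{1-\iota}/|J\setminus\mathcal S|\to1$.

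Some $F_j$ therefore occurs with probability tending to one. For that $j$, the posterior odds of $\mathcal S\cup\{j\}$ against $\mathcal S$ are at least $\pi_0p^{1-\vartheta+\iota}\to\infty$. The true set is then not a posterior mode. A posterior mode maximizes the Bayes probability of exact recovery, so that probability tends to zero.

*Step 5: the case $\vartheta=0$.* Take $P_0=N(0,I)$ and $B_j=E_j$, so that (13) holds and $P_{j,1}$ is the law under $\mathcal S=\{j\}$. Choose $\iota>0$ with $c_1^2<1-\iota$. For any estimator $\tilde{\mathcal S}$,
$$
\frac1{p_0}\sum_{j\in J}P_{j,1}(\tilde{\mathcal S}=\{j\})\le\max_jP_{j,1}(L_{j,1}>p^{1-\iota})+\frac{p^{1-\iota}}{p_0}\to0 .
$$
This completes the proof. ∎
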